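# Unregularized Wasserstein Power Iterations Have Cycles of Every Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein singular vectors are a distance between the samples and a distance between the features of a dataset, each proportional to the optimal transport distance induced by the other. They are computed by power iterations, which are known to converge under strong regularization and have been observed to converge without it. We show that without regularization they can fail to converge, even when the singular vectors are unique. For every $p\ge2$, we construct a matrix with entries in $\{1,2\}$ and a unique pair of positive singular vectors, on which almost every initial distance between the $\ell^1$ distance and $1.1$ times it is attracted to a cycle of length $p$. We then bound the longest cycle over all datasets whose smaller dimension is at most $N$. Its length lies between $\exp(N^{1/4-o(1)})$ and $\exp(N^{2/3+o(1)})$. Our examples are highly structured and have far more samples than features.

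## 1. Introduction

Comparing histograms by Optimal Transport (OT) requires a ground metric. Huizing, Cantini and Peyré (2022) proposed to learn it without labels, by solving a nonlinear singular vector problem with power iterations. This paper studies how far their convergence guarantee can be extended.

**Wasserstein singular vectors.** Let $X\in\mathbb R_+^{n\times m}$, with $n,m\ge 2$, have no zero row or column. Its rows and columns, normalized to unit mass, are the samples $a_i$ and the features $b_k$. Write $W_C$ for the OT cost with ground metric $C$. Given distances $C$ between features and $D$ between samples, set
$$\Phi_A(C)_{i,j}=W_C(a_i,a_j),\qquad \Phi_B(D)_{k,l}=W_D(b_k,b_l).$$
Two distances $(C,D)$ are *singular vectors* if $\Phi_B(D)=\lambda C$ and $\Phi_A(C)=\mu D$ for some $\lambda,\mu>0$. Huizing et al. also allow an additive regularizer of strength $\tau$. Throughout this paper, $\tau=0$.

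**Power iterations.** From an initial distance $D_0$, one computes
$$C_{t+1}=\frac{\Phi_B(D_t)}{\|\Phi_B(D_t)\|_\infty},\qquad D_{t+1}=\frac{\Phi_A(C_{t+1})}{\|\Phi_A(C_{t+1})\|_\infty}.\tag{1}$$
A *cycle* is a periodic solution of (1) made of nonzero pseudo-distances. Its *length* is its least period.

**The obstacle to cycles.** If the two families of histograms could be chosen independently, permutation matrices would give cycles at once. Here both families come from the same matrix. The linear maps $\mathsf A:\delta_i\mapsto a_i$ and $\mathsf B:\delta_k\mapsto b_k$ are therefore adjoint, for the inner products weighted by the inverse row sums and inverse column sums of $X$. Hence
$$H=\mathsf B\mathsf A\ \text{ is self-adjoint and positive semidefinite, and }\ker H=\ker\mathsf A.\tag{2}$$
This property rules out cycles in the classical power method for singular vectors. We show that for (1) it limits the length of cycles but does not exclude them.

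### 1.1 Previous works

**Unsupervised ground metric learning.** Huizing et al. (2022) prove uniqueness and linear convergence for large $\tau$. They note that linear Perron–Frobenius theory does not settle the general case, and report convergence in their experiments. Their Remark 2.1 states that the iterations converge from any initialization when the singular vector is unique. Auffenberg et al. (2025) prove linear convergence of deterministic and stochastic schemes under conditions on Lipschitz constants. Düsterwald et al. (2025) and Lin et al. (2025) study variants based on tree metrics. We know of no earlier example of a nontrivial cycle of (1).

**Metrics adapted to Markov chains.** Völlering (2017) studies the corresponding eigenvector problem for a single Markov kernel. Li and Münch (2024) prove convergence of a discrete Ollivier–Ricci flow with surgery. Their argument uses that each updated distance increases strictly with its own previous value. This fails in our examples.

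**Periods of monotone maps.** For continuous monotone homogeneous maps on a polyhedral cone, bounded orbits converge to periodic orbits (Akian, Gaubert, Lemmens and Nussbaum, 2006). For distances on $N$ points, their bound on the period is $\exp(O(N^2))$. For convex monotone maps, the periods of stable orbits are governed by a critical graph and are orders of permutations of the coordinates (Akian and Gaubert, 2003; Akian, Gaubert and Lemmens, 2011). Proposition 2.3 below adapts that theory to our concave map. On its own, it leads to the bound $\exp(O(N\sqrt{\log N}))$.

### 1.2 Contributions

Theorem 2.1 gives cycles of every length on positive datasets with unique singular vectors. Thus the convergence result of Huizing et al. does not extend to $\tau=0$, and their Remark 2.1 fails there. Sections 3 and 4 contain the construction and its analysis.

Theorem 2.2 shows that the longest cycle has stretched exponential length in the smaller dimension of $X$. The upper bound uses (2) to improve on the general theory. The exponents of our two bounds do not match.

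### Notations

$\mathcal D_n$ is the set of distances on $n$ points, positive off the diagonal. We view it as a subset of $\mathbb R^E$, where $E$ is the set of unordered pairs of distinct samples. "Almost every" refers to Lebesgue measure on $\mathbb R^E$. Uniqueness of singular vectors means uniqueness in $\mathcal D_m\times\mathcal D_n$ up to scaling. The Hilbert distance is $d_{\mathcal H}(D,D')=\max\log(D/D')-\min\log(D/D')$. We write $|z|$ for the Hamming weight of a binary word.

## 2. Cycles of the Power Iterations

### 2.1 Main results

**Cycles despite uniqueness.** The following theorem is proved in Section 4. Let $R_{i,j}=\|a_i-a_j\|_1$.

**Theorem 2.1.** *For every $p\ge2$ there is a dataset $X\in\{1,2\}^{n\times m}$, with $m=O(p^3\log^3p)$ and $n\le2^{m/2}$, such that:*

1. *$X$ has a unique pair of singular vectors $(C^\star,D^\star)$.*
2. *For almost every $D_0\in\mathcal D_n$ with $R\le D_0\le1.1R$, the iterations (1) converge to a cycle of length exactly $p$. The same holds for almost every $D_0\in\mathcal D_n$ in a neighborhood of $D^\star$. Along each of these cycles, the $p$ successive sets of nearest neighbors of any sample are pairwise disjoint.*
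3. *For some $D_0\in\mathcal D_n$, one has $d_{\mathcal H}(D_t,D^\star)\ge\log1.1$ for all $t$.*

Both sets of initializations in item 2 have nonempty interior, since adding a small constant off the diagonal makes all triangle inequalities strict.

**The longest cycle.** Let $L(N)$ be the supremum of the lengths of cycles over all datasets with $\min(n,m)\le N$.

**Theorem 2.2.** *There is a constant $c_0>0$ such that, for all large $N$,*
$$\exp\!\big(c_0N^{1/4}/\sqrt{\log N}\big)\le L(N)\le\exp\!\big(2N^{2/3}\log N\big).$$
*Moreover, if a dataset has exactly one pair of singular vectors, then from every $D_0\in\mathcal D_n$ the iterations converge to a cycle of length at most $\min(n,m)-1$.*

The lower bound is proved in Section 4, and the upper bounds in Appendix C.

### 2.2 Properties of periodic orbits

**The two-step map.** For $D\in\mathbb R_+^E$, let $\bar D$ be its shortest-path pseudo-distance. Let $T(D)$ be $\Phi_A(\Phi_B(\bar D))$ times a fixed positive constant, which we are free to choose. Up to normalization, (1) is the iteration of $T$. We have
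$$T(D)_e=\min_{P\in\Pi_e}\langle P,D\rangle$$
for a finite set $\Pi_e\subset\mathbb R_+^E$. For $e=\{i,j\}$, an element of $\Pi_e$ is obtained by choosing an extreme coupling of $(a_i,a_j)$, an extreme coupling of each $(b_k,b_l)$, and a simple path between each two samples. In particular, $T$ is continuous, monotone, homogeneous and concave.

The chosen couplings and paths carry $H\delta_i$ to $H\delta_j$. Hence, for every $P\in\operatorname{conv}\Pi_e$,
$$H(\delta_i-\delta_j)\in\operatorname{span}\{\delta_{i'}-\delta_{j'}:P_{\{i',j'\}}>0\}.\tag{3}$$

**Critical classes.** Suppose that $T(D^\star)=D^\star\in\mathcal D_n$. Call $P\in\operatorname{conv}\Pi_e$ *optimal* if $\langle P,D^\star\rangle=D^\star_e$. A *class* is a nonempty set $K\subset E$ admitting optimal rows $(P_e)_{e\in K}$ that are supported in $K$ and form an irreducible matrix. The next proposition is proved in Appendix A.

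**Proposition 2.3.** *Suppose that $T(D^\star)=D^\star\in\mathcal D_n$.*

1. *Every orbit of $T$ in $\mathcal D_n$ converges to a periodic orbit in $\mathcal D_n$.*
2. *On a class whose matrix $P$ has period $p$, every periodic orbit satisfies $D_{t+1}=PD_t$ and $D_{t+p}=D_t$.*
3. *Two periodic orbits in $\mathcal D_n$ that agree on all classes at all times are equal.*
4. *The classes that are maximal for inclusion are disjoint. If $D^\star$ is the only fixed point in $\mathcal D_n$ up to scaling, there is exactly one maximal class.*

**Consequences of adjointness.** Property (2) forces classes of large period to be large.

**Lemma 2.4.** *If subspaces $(V_s)_{s\in\mathbb Z_p}$ satisfy $HV_s\subset V_{s+1}$, then $HV_s\subset V_{s'}$ for all $s,s'$.*

*Proof.* The eigenvalues of $H$ are nonnegative, so interpolation gives a polynomial $g$ with $H=H^pg(H^p)$. Since $H^pV_s\subset V_s$, we get $HV_s\subset H^pV_s\subset V_s$ for every $s$. Then, for $0\le k\le p$, we have $HV_s\subset H^pV_s\subset H^{p-k}V_{s+k}\subset V_{s+k}$. ∎

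**Proposition 2.5.** *If the matrix of a class $K$ has period $p$, then $|K|\ge p^2/2$ and $p\le n-1$.*

*Proof.* Partition $K$ into its cyclic subsets $K_s$, $s\in\mathbb Z_p$. Let $V_s$ be the span of the $\delta_i-\delta_j$ with $\{i,j\}\in K_s$, and let $V=\sum_sV_s$. By (3) and Lemma 2.4, $HV\subset\bigcap_sV_s$.

Let $I$ be the union of the supports of the vectors of $HV$. The $a_i$ are distinct because $T(D^\star)$ is positive, so $I\neq\emptyset$ by (2). Each $i\in I$ belongs to a pair of every $K_s$. It therefore has degree at least $p$ in the graph $K$, which gives $p\le n-1$.

Suppose that $i\in I$ has two distinct neighbors $j,j'\notin I$. Then $x=\delta_j-\delta_{j'}$ lies in $V$, and $x$ and $Hx$ have disjoint supports. So $\|\mathsf Ax\|^2=\langle Hx,x\rangle=0$, contradicting $a_j\ne a_{j'}$. Thus $i$ has at least $p-1$ neighbors in $I$. It follows that $|I|\ge p$ and $|K|\ge p|I|/2\ge p^2/2$. ∎

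## 3. Datasets With Prescribed Periods

In our datasets, the closest pairs of samples carry colors in $\mathbb Z_p$. One iteration will compute each distance of color $c$ from distances of color $c+1$ only. The samples are binary words, and two closest words differ on a set shaped like a comb. This shape forces the optimal matching to follow the teeth.

Fix $J=112$ and a prime $q$ with
$$q\ge2000\,Jp\log q.\tag{4}$$
By Bertrand's postulate, we can take $q=O(p\log p)$.

### 3.1 Lines and combs

**Lines.** Let $G=\mathbb F_q^2\times\mathbb F_q$ be the Heisenberg group, with product
$$(v,w)(v',w')=(v+v',\,w+w'+\det(v,v')).$$
Colors are represented by $0,\dots,p-1$ and added modulo $p$. Put $d_c=(1,c)$, $g_c(a)=(ad_c,0)$ and $G_c=g_c(\mathbb F_q)$.

A *line* of color $c$ is a left coset $uG_c$. Each point lies on one line of each color. Two distinct points lie on at most one common line, and if they do we call them *collinear*. In that case the last coordinate of $u^{-1}v$ vanishes, where $u,v$ are the two points.

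Let $\kappa_c=\det(d_c,d_{c+1})\in\{1,1-p\}$. Since $2\kappa_c\ne0$ in the prime field $\mathbb F_q$, the subgroups $G_c$ and $G_{c+1}$ generate $G$. For a line $\ell=u_0G_c$, write $[a,b]=u_0g_c(a)g_{c+1}(b)$. Direct multiplication gives
$$[a,b]^{-1}[a',b']=\big((a'-a)d_c+(b'-b)d_{c+1},\ \kappa_c(a'-a)(b+b')\big).\tag{5}$$
In particular, the points $[a,b]$ are distinct.

**Combs.** A *comb* is a pair $o=(\ell,j)$, consisting of a line $\ell$, its *spine*, and an *index* $j\in\{1,\dots,J\}$. It has the color $c$ of its spine. For each $u\in\ell$, we choose a height $b_{o,u}\in\{2j-1,2j\}$ and define the *tip* $h_o(u)=ug_{c+1}(b_{o,u})$. The points of the comb form the set
$$F_o=\ell\cup h_o(\ell),\qquad|F_o|=2q.$$
Different combs with the same spine have disjoint sets of tips.

**Lemma 3.1.** *For any choice of heights:*

1. *Two points of a comb are collinear if and only if they both lie on the spine, or they are a spine point and its tip.*
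2. *Two points of a line $\ell$ of color $c$ lie together in at most one comb whose spine is not $\ell$. Such a comb has color $c-1$.*
3. *The combs containing two given distinct non-collinear points have at most 14 different indices.*

*Proof.* (1) In both listed cases the points are collinear. Otherwise, in (5) we have $a\ne a'$ and $0<b+b'\le4J<q$, so the last coordinate is nonzero.

(2) Write the points as $u$ and $v=ug_c(b)$. By item 1 they are a spine point and its tip, so the comb has color $c-1$. If $u$ is the spine point, then $b\in\{1,\dots,2J\}$. If $v$ is, then $-b\in\{1,\dots,2J\}$. At most one case occurs, and it determines the spine and the index.

(3) Let $\xi$ and $w$ be the first and last coordinates of $u^{-1}v\in\mathbb F_q^3$. If $u=[a,b]$ and $v=[a',b']$ lie in a comb, then (5) gives
$$w=\kappa_c\,(\xi-b'+b)(b+b'),\qquad \xi-b'+b=a'-a\ne0.$$
Fix one of the two values of $\kappa_c$. If both points are tips, then $b'-b\in\{0,\pm1\}$, and each of these three values determines $b+b'$ and hence the index. If $b=0$, then $b'$ solves a quadratic equation, which leaves two indices. The case $b'=0$ leaves two more. The total is at most $2(3+2+2)=14$. ∎

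The heights are chosen by a random coding argument, given in Appendix B. For a set $x$ of combs, let $z(x)=\sum_{o\in x}\mathbf 1_{F_o}$, computed modulo 2.

**Lemma 3.2.** *The heights can be chosen so that every nonempty $x$ satisfies the following. If $x$ is a single comb or two combs with the same spine, then $|z(x)|=2q$. Otherwise $|z(x)|>8q/3$.*

### 3.2 Samples and features

**Several periods.** Let $p_1,\dots,p_r\ge2$ all satisfy (4) with the same $q$. We perform the construction on $r$ disjoint copies of $G$, using $p_i$ colors in copy $i$. Let $\mathcal P$ be the set of all $rq^3$ points. Points in different copies are non-collinear and share no comb. Lemma 3.2 remains true for the union, because $|z(x)|\ge4q$ when $x$ meets two copies.

**States.** In each copy, choose shifts $s_c\in\{0,1,2\}$ with $s_0=0$, $s_1=1$ and $s_c\ne s_{c+1}$ for all $c$. Let $\Omega=\{0,1\}\times\mathbb Z_J$ be the set of *states*. We regard a comb of color $c$ and index $j$ as an edge joining $(0,j)$ to $(1,j+s_c)$.

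This makes $\Omega$ a connected multigraph. The combs with a given spine form a perfect matching of $\Omega$. Within a copy, combs of consecutive colors are never parallel edges.

**The dataset.** Let $\partial x\in\mathbb F_2^\Omega$ be the vector of degrees of $x$ modulo 2. Fix $\omega_0\in\Omega$ and define
$$Z_\omega=\{z(x):\partial x=\delta_{\omega_0}+\delta_\omega\},\qquad Z=\bigcup_{\omega\in\Omega}Z_\omega\subset\mathbb F_2^{\mathcal P}.$$
By Lemma 3.2, the linear map $x\mapsto z(x)$ is injective. The $Z_\omega$ are thus disjoint cosets of the subspace $Z_{\omega_0}$, and each word of $Z$ has a well-defined state. The set $Z$ encodes the mod 2 homology cover of $\Omega$, a device used in metric geometry by Arzhantseva, Guentner and Špakula (2012).

The samples are indexed by $z\in Z$ and the features by $(u,s)\in\mathcal P\times\mathbb F_2$. We set
$$X_{z,(u,s)}=1+\mathbf 1[z_u=s].\tag{6}$$
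Thus $m=2rq^3$ and $n=|Z|\le2^{m/2}$.

**Short pairs.** For a line $\ell$, let $\sigma_\ell z=z+\mathbf 1_{F_o}$, where $o$ is the comb with spine $\ell$ incident to the state of $z$. This is an involution of $Z$. The sample pairs $\{z,\sigma_\ell z\}$ are *short*, and $S_\ell$ denotes the set of those given by $\ell$. A feature pair $\{(u,s),(v,s')\}$ is *short* if $u$ and $v$ are distinct and collinear. All other pairs are *long*.

**Lemma 3.3.**

1. *Short sample pairs satisfy $|z+z'|=2q$, and long ones satisfy $|z+z'|>8q/3$.*
2. *The short pairs form a connected graph on $Z$.*
3. *For $u\ne v$ and $z$ uniform in any $Z_\omega$, the pair $(z_u,z_v)$ is uniform on $\mathbb F_2^2$.*

*Proof.* (1) For distinct $z\in Z_\omega$ and $z'\in Z_{\omega'}$, we have $z+z'=z(x)$ with $x\neq\emptyset$ and $\partial x=\delta_\omega+\delta_{\omega'}$. Two combs with the same spine have four endpoints, so $x$ is not of that form. If $x$ is a single comb, it joins $\omega$ to $\omega'$ and the pair is short. Lemma 3.2 covers the other cases.

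(2) Let $\partial x=\delta_{\omega_0}+\delta_\omega$. After adding two copies of every edge to $x$, there is an Euler trail from $\omega_0$ to $\omega$. It gives a path of short pairs from $0$ to $z(x)$.

(3) Choose a line through $u$ that misses $v$. At most one comb with this spine contains $v$, so some comb $o$ contains $u$ but not $v$. The $q^2$ combs with the same copy, color and index as $o$ are parallel edges, and each point lies in at most three of them. So one of them, $o'$, contains neither $u$ nor $v$. The word $z(\{o,o'\})\in Z_{\omega_0}$ takes the values $(1,0)$ at $(u,v)$. By symmetry $(0,1)$ also occurs, so the projection of $Z_{\omega_0}$ to $\mathbb F_2^2$ is onto. ∎

## 4. Power Iterations on These Datasets

### 4.1 Optimal transport plans

**Assignment problems.** With a metric cost, mass common to two histograms can be left in place. For the dataset (6), what remains is uniform on two sets of equal size. By Birkhoff's theorem, after multiplying $\Phi_A$ by $3|\mathcal P|/(2q)$ and $\Phi_B$ by $6$,
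$$\Phi_A(C)(z,z')=\frac1{2q}\min_\rho\sum_{u\in F}C\big((u,z_u),(\rho u,z_{\rho u}+1)\big),\tag{7}$$
$$\Phi_B(D)\big((u,s),(v,s')\big)=\frac4n\min_\rho\sum_{z\in Z^+}D(z,\rho z).\tag{8}$$
In (7), $\rho$ ranges over the permutations of $F=\operatorname{supp}(z+z')$. In (8), it ranges over the bijections from $Z^+=\{z_u=s,\ z_v\ne s'\}$ to $Z^-=\{z_u\ne s,\ z_v=s'\}$. These two sets have size $n/4$ if $u\ne v$, and $n/2$ if $u=v$ and $s\neq s'$. We use this scaling for $T$.

**An invariant region.** Define
$$\mathcal R=\{D\in\mathcal D_n:\ 1\le D\le1.1\text{ on short pairs},\ D\ge4/3\text{ on long pairs}\}.$$
This set is convex, and it is compact by Lemma 3.3(2). It contains the distance $|z+z'|/(2q)$, which is proportional to $R$.

For distinct $u,v$ on a line $\ell$ and $\beta\in\mathbb F_2$, let $S(u,v,\beta)$ be the set of pairs $\{y,\sigma_\ell y\}$ with $y_u+y_v=\beta$. It is well defined because $\sigma_\ell$ flips both bits, and it is half of $S_\ell$.

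**Proposition 4.1.** *Let $D\in\mathcal R$. Then $T(D)\in\mathcal R$, and $T(D)>4/3$ on long pairs. On a short pair $\{z,\sigma_\ell z\}$ given by the comb $o$,*
$$T(D)(z,\sigma_\ell z)=\frac1q\sum_{u\in\ell}\ \operatorname*{mean}_{S(u,\,h_o(u),\,z_u+z_{h_o(u)})}D.\tag{9}$$

*Proof.* Let $C=\Phi_B(D)$.

*Long feature pairs.* If $u=v$, then (8) is at least 2. Suppose that $u\ne v$ are not collinear. A short pair joining $z\in Z^+$ to $Z^-$ must use a comb that contains $u$ and $v$ and is incident to the state of $z$. The combs of a given index touch at most four states. By Lemma 3.1(3), at most 56 of the 224 states are touched by a comb containing $u$ and $v$. By Lemma 3.3(3), at least three quarters of $Z^+$ therefore has no short partner in $Z^-$. Hence
$$C\ge\tfrac14+\tfrac34\cdot\tfrac43=\tfrac54\quad\text{on long feature pairs.}$$

*Short feature pairs.* Let $u\neq v$ lie on $\ell$. Then $\sigma_\ell$ is a bijection from $Z^+$ to $Z^-$, and we claim that it is optimal. By Lemma 3.1(2), all other short pairs between $Z^+$ and $Z^-$ use one comb $o^*$, which is not parallel to any comb with spine $\ell$.

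Let $\rho$ differ from $\sigma_\ell$ at $k>0$ words. Suppose that $z$ is one of them and that $\{z,\rho z\}$ is short. The state of $z$ is then an endpoint of $o^*$, and so the state of $\sigma_\ell z$ is not. The only short partner of $\sigma_\ell z$ in $Z^+$ is therefore $z$. Consequently $\rho^{-1}\sigma_\ell z$ is one of the $k$ words and is matched along a long pair.

The map $z\mapsto\rho^{-1}\sigma_\ell z$ is injective, so at least $k/2$ of the $k$ words are matched along long pairs. The $k$ words cost at least $7k/6$ under $\rho$, and at most $1.1k$ under $\sigma_\ell$. This proves the claim, and
$$C\big((u,s),(v,s')\big)=\operatorname*{mean}_{S(u,v,s+s'+1)}D\ \in[1,1.1].\tag{10}$$

*Long sample pairs.* Since $C\ge1$ off the diagonal, (7) and Lemma 3.3(1) give $T(D)>4/3$.

*Short sample pairs.* Here $F=F_o$. Let $\rho_0$ exchange every spine point with its tip, and let $\rho$ differ from $\rho_0$ at $k>0$ points. By Lemma 3.1(1), such a point can contribute a short feature pair to (7) only if it is a spine point sent to a spine point.

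A permutation of $F_o$ sends as many tips to tips as spine points to spine points. Every tip sent to a tip is among the $k$ points and contributes a long pair. So at least $k/2$ of the $k$ pairs are long. They cost at least $9k/8$ in total, against at most $1.1k$ under $\rho_0$. Thus $\rho_0$ is optimal.

Substituting (10) into (7) gives (9), which lies in $[1,1.1]$. ∎

### 4.2 Rotation of the colors

Equation (9) reads $T(D)=QD$ on short pairs, for a stochastic matrix $Q$. Let $M_{i,c}(f)$ be the mean of a vector $f$ over the short pairs given by the lines of color $c$ in copy $i$.

**Proposition 4.2.** *For every $f$, one has $M_{i,c}(Qf)=M_{i,c+1}(f)$. In particular, $Q$ is doubly stochastic. If $Q^Lf=f$ for some $L\ge1$, then $f$ is constant on each color of each copy.*

*Proof.* Fix a line $\ell$ of color $c$, and average the right side of (9) over $z\in Z_\omega$. The comb $o$ is fixed and $z_u+z_{h_o(u)}$ is uniform. The result is
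$$\frac1q\sum_{u\in\ell}\ \operatorname*{mean}_{S_{uG_{c+1}}}f.$$
Averaging over $\omega$ and $\ell$ gives the first claim. All colors have equally many short pairs, so $Q$ preserves sums.

By Jensen's inequality, $\|Qf\|_2\le\|f\|_2$, with equality only if $f$ is constant on the support of every row of $Q$. Equality holds when $Q^Lf=f$.

Take a line $\ell'$ of color $c+1$ and a point $u\in\ell'$. Let $h\ne h'$ be the tips of $u$ in two combs with spine $uG_c$. Each of the four sets $S(u,h,\beta)$ and $S(u,h',\beta')$ lies in the support of a row. By Lemma 3.3(3), the bits $y_u+y_h$, $y_u+y_{h'}$ and their sum are all uniform. So each $S(u,h,\beta)$ meets each $S(u,h',\beta')$, and $f$ takes a single value $f(\ell')$ on $S_{\ell'}$.

The support of a row indexed in $S_\ell$ meets $S_{uG_{c+1}}$ for every $u\in\ell$. The function $u\mapsto f(uG_{c+1})$ is therefore invariant under right multiplication by both $G_c$ and $G_{c+1}$. These generate $G$, so it is constant. ∎

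**Proposition 4.3.** *The map $T$ has a fixed point $D^\star\in\mathcal R$ equal to 1 on short pairs. If $r=1$, the singular vectors are unique. For any $r$, let $D_0\in\mathcal R$ have pairwise distinct color means within each copy. Then (1) converges to a cycle of length $\operatorname{lcm}(p_1,\dots,p_r)$.*

*Proof.* The distances in $\mathcal R$ equal to 1 on short pairs form a nonempty compact convex set, which $T$ preserves. Brouwer's theorem gives $D^\star$, and $(\Phi_B(D^\star),D^\star)$ is a pair of singular vectors.

We claim that the union of the classes is the set of short pairs. The rows of $Q$ come from couplings that are optimal at $D^\star$. Since $Q$ is doubly stochastic, its strongly connected components are closed, so each is a class.

Conversely, let $K$ be a class with matrix $P$. Since $PD^\star=D^\star$ on $K$, there is a positive row vector $w$ with $wP=w$. Applying (7) and (8) to the discrete distance $\mathbf 1$ gives
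$$(P\mathbf 1)_{\{z,z'\}}\ge T(\mathbf 1)(z,z')\ge|z+z'|/(2q).$$
The right side is 1 on short pairs and exceeds 1 on long pairs. As $wP\mathbf 1=w\mathbf 1$, the class contains no long pair. This proves the claim.

Let $r=1$, and let $(C,D)$ be singular vectors. Then $T(D)=\theta D$, and $\theta=1$ because $D$ lies between two positive multiples of $D^\star$. By Proposition 2.3(2), $QD=D$ on short pairs. By Proposition 4.2, $D$ is constant on them. By Proposition 2.3(3), $D$ is a multiple of $D^\star$, and this determines $C$ up to scaling.

Finally, the orbit of $D_0$ converges to a periodic orbit in $\mathcal R$, by Proposition 2.3(1). By Proposition 4.2, this periodic orbit equals $M_{i,c+t}(D_0)$ at time $t$ on color $c$ of copy $i$. Its least period on short pairs is therefore $\operatorname{lcm}(p_1,\dots,p_r)$. Proposition 2.3(3), applied to the orbit and its time shift, shows that this is its period on all pairs. Normalization does not shorten the period, because proportional points of a periodic orbit of a homogeneous map are equal. ∎

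### 4.3 Proofs of the lower bounds

*Proof of Theorem 2.1.* Take $r=1$ and $p_1=p$, so that $m=2q^3=O(p^3\log^3p)$. Item 1 is part of Proposition 4.3.

Every distance between $R$ and $1.1R$ has a multiple in $\mathcal R$. So does every distance close enough to $D^\star$, because $D^\star>4/3$ on long pairs. The color means are pairwise distinct outside finitely many hyperplanes, so Proposition 4.3 gives the cycles of item 2.

On such a cycle, the nearest neighbors of $z$ are the words $\sigma_\ell z$ for which $\ell$ has the color of smallest mean. This color takes each of its $p$ values once per period. Distinct lines give distinct words, so the $p$ sets are disjoint.

For item 3, let $D_0$ equal $1.1$ on short pairs of color 0, $1$ on the other short pairs, and $2$ on long pairs. Its values lie in $[1,2]$, so it is a distance, and it belongs to $\mathcal R$. By (9), every $T^t(D_0)$ takes both values $1$ and $1.1$ on short pairs, where $D^\star=1$. ∎

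*Proof of the lower bound in Theorem 2.2.* Let $p_1,\dots,p_r$ be the primes up to $y$, and take $q=O(y\log y)$. By the prime number theorem, $m=2rq^3=O(y^4\log^2y)$, and Proposition 4.3 gives a cycle of length $\prod_ip_i=e^{(1+o(1))y}$. Taking $y$ to be a small constant times $N^{1/4}/\sqrt{\log N}$ ensures $m\le N$. ∎

## 5. Conclusion and Perspectives

Positive entries, unique singular vectors and a generic initialization close to the solution do not together guarantee convergence of the unregularized power iterations. A convergence theorem at $\tau=0$ needs a further assumption or a modified iteration.

We have not optimized constants, and even the dataset for $p=2$ is far too large to simulate. We make no claim that the cycles survive perturbations of $X$. It would be useful to find small examples, to obtain superpolynomial cycles with $n$ and $m$ comparable, and to close the gap between the exponents $1/4$ and $2/3$.

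## Appendix A. Proof of Proposition 2.3 (Critical Classes)

**Item 1.** We use Theorem 2.1 of Akian, Gaubert, Lemmens and Nussbaum (2006). It states that if $f$ is a continuous, order preserving, subhomogeneous self-map of a polyhedral cone and the orbit of $x$ is bounded, then $f^{kL}(x)$ converges to a periodic point of period $L$, for some $L$. We apply it to $T$ on $\mathbb R_+^E$. An orbit starting in $\mathcal D_n$ stays between two positive multiples of $D^\star$. It is therefore bounded, and its limit points lie in $\mathcal D_n$.

**Item 2.** On the class, $PD^\star=D^\star$. So $P$ has Perron root 1 and a positive left eigenvector $w$. We have $D_{t+1}\le PD_t$ on the class, so $wD_t$ is nonincreasing. Being periodic, it is constant, which forces $D_{t+1}=PD_t$. The matrices $P^{pk}$ converge as $k\to\infty$. On the class, the sequence $(D_{t+pk})_k$ is thus both convergent and periodic, and hence constant.

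**Item 3.** Let $(D_t)$ and $(D'_t)$ have a common period $L$. For $(e,t)\in E\times\mathbb Z_L$, choose $P_{e,t}\in\Pi_e$ with $D_t(e)=\langle P_{e,t},D_{t-1}\rangle$. Consider the Markov chain that moves from $(e,t)$ to $(e',t-1)$ with probability
$$P_{e,t}(e')\,D_{t-1}(e')/D_t(e).$$
Since $T$ is a minimum over $\Pi_e$, both $D'_t(e)/D_t(e)$ and $D^\star(e)/D_t(e)$ are subharmonic for this chain.

The set where the first function is maximal is closed, so it contains a closed irreducible set $\Gamma$. By the maximum principle, the second function is constant on $\Gamma$, and hence harmonic there. This says that $P_{e,t}$ is optimal for every $(e,t)\in\Gamma$. Averaging these rows over $t$, for each $e$, shows that the projection of $\Gamma$ to $E$ is a class. The two orbits agree on it, so the maximum of $D'/D$ is 1. Exchanging the orbits gives equality.

**Item 4.** If two classes meet, averaging their rows on the intersection makes their union a class. So maximal classes are disjoint.

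Draw an arc $e\to e'$ whenever an optimal element of $\Pi_e$ is positive at $e'$. Every vertex has an outgoing arc. Let $K_0$ be a closed strongly connected component. Averaging all optimal rows shows that $K_0$ is a class. It is maximal, because any class meeting it is contained in it.

Suppose that $K_1$ is another maximal class. Choose $\varepsilon\in(0,1)$ so that $(1-\varepsilon)\langle P,D^\star\rangle>D^\star_e$ for every $e$ and every non-optimal $P\in\Pi_e$. Let $D$ equal $(1-\varepsilon)D^\star$ on $K_1$ and $D^\star$ elsewhere. Then $T(D)\le D$, using the matrix of $K_1$ on $K_1$ and monotonicity elsewhere. The iterates of $D$ therefore decrease to a fixed point $D'$ with $(1-\varepsilon)D^\star\le D'\le D$. It lies in $\mathcal D_n$, since $T$ takes pseudo-distance values.

Optimal rows indexed by $K_0$ are supported in $K_0$. By induction and the choice of $\varepsilon$, every iterate equals $D^\star$ on $K_0$. Hence $D'/D^\star$ is $1$ on $K_0$ and $1-\varepsilon$ on $K_1$, so the fixed point is not unique up to scaling. ∎

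## Appendix B. Proof of Lemma 3.2 (Choice of the Heights)

Let $k=|x|$. A single comb gives weight $2q$. So do two combs with the same spine, since the spine cancels and their tips are disjoint.

**Small sets.** For a line $\ell$ of color $c$ and $0\le b\le2J$, let $\Lambda(\ell,b)=\ell\,g_{c+1}(b)$. By (5), this is a left coset of
$$\{(ad_c,\,2\kappa_cab):a\in\mathbb F_q\}.$$
These subgroups have prime order, and they are distinct for distinct $(c,b)$. For fixed $(c,b)$, different lines give disjoint cosets. So two sets $\Lambda(\ell,b)$ with different parameters share at most one point.

The spine of $o=(\ell,j)$ is $\Lambda(\ell,0)$, and its tips lie in $\Lambda(\ell,2j-1)\cup\Lambda(\ell,2j)$. It follows that two combs with different spines share at most 9 points, and that at most 6 tips of a comb lie in any other given comb.

If $k=2$ and the spines differ, then $|z(x)|\ge4q-18>8q/3$. If $3\le k\le q/54$, each comb of $x$ has at least $q-6(k-1)$ tips that lie in no other comb of $x$. Counting these for three combs gives
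$$|z(x)|>3q-18k\ge8q/3.$$
These bounds hold for every choice of heights.

**Large sets.** Choose all heights independently and uniformly, and fix $x$ with $k>q/54$. At least $k/(pJ)$ combs of $x$ have the same color $c$ and index $j$. Their spines are disjoint, so they contain at least $kq/(pJ)$ points $u$.

The tip of such a point is uniform on the pair $\{ug_{c+1}(2j-1),\,ug_{c+1}(2j)\}$. Each of these pairs meets at most two others. We can therefore select $M\ge kq/(3pJ)$ disjoint pairs. By (4),
$$M/4\ge8q/3,\qquad M/8\ge80k\log q.$$

Condition on all heights other than the $M$ selected ones. The restrictions of $z(x)$ to the selected pairs are then independent. Each has two equally likely and distinct values, so it is nonzero with probability at least $1/2$. By Hoeffding's inequality,
$$\mathbb P\big(|z(x)|\le8q/3\big)\le\mathbb P\big(\mathrm{Bin}(M,\tfrac12)\le M/4\big)\le e^{-M/8}\le q^{-80k}.$$

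There are $pJq^2\le q^3$ combs. The probability that some large set fails is thus at most $\sum_{k\ge1}q^{3k-80k}<1$, and a suitable choice of heights exists. ∎

## Appendix C. Proof of Theorem 2.2 (Upper Bounds)

**Reduction to distances.** Let $(C_t,D_t)$ be a cycle of pseudo-distances. Let $V_t$ be the span of the $\delta_i-\delta_j$ with $D_t(i,j)=0$, and define $V'_t$ in the same way from $C_t$. Two histograms are at $W_{C_t}$-distance zero exactly when their difference lies in $V'_t$, and likewise for $D_t$. Hence $\mathsf AV_t\subset V'_t$ and $\mathsf BV'_{t+1}\subset V_t$, so $HV_{t+1}\subset V_t$. Lemma 2.4, with time reversed, gives $HV_t\subset V_s$ for all $s,t$.

Suppose that $D_t(i,j)=0$, and let $x=\delta_i-\delta_j$. The pseudo-inverse $H^+$ is a polynomial in $H$, so $H^+Hx\in V_s$ for every $s$. By (2), $\mathsf Ax=\mathsf AH^+Hx\in V'_s$, which means that $D_s(i,j)=0$. The zeros of $D_t$ are thus independent of $t$. By symmetry, so are those of $C_t$.

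Now merge the samples at distance zero, and the features at distance zero, by summing the corresponding rows and columns of $X$. Samples that are merged induce the same histogram on the merged features, and conversely. The cycle therefore descends to a cycle of distances with the same length, for a dataset with no more rows or columns.

**A fixed point.** Transposing if necessary, assume that $n\le N$. Scale $T$ and the $D_t$ so that they form a periodic orbit of $T$. By concavity, the mean $\hat D$ of this orbit satisfies $T(\hat D)\ge\hat D$. The iterates of $\hat D$ increase. They are bounded, because $\hat D$ is at most a multiple of $D_0$. They thus converge to a fixed point $D^\star\in\mathcal D_n$, and Section 2.2 applies.

**Bounding the period.** Choose a matrix for each maximal class $K$, and let $p_K$ be its period. By Proposition 2.3(2) and (3), the length of the cycle divides $\Lambda=\operatorname{lcm}_Kp_K$. The maximal classes are disjoint, so Proposition 2.5 gives
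$$\sum_Kp_K^2\le2|E|\le N^2.$$

Write $\Lambda$ as a product of $k$ powers of distinct primes. Each of these factors divides some $p_K$. A sum of integers that are all at least 2 is at most their product, so the squares of the $k$ factors sum to at most $N^2$. Each factor is thus at most $N$. Since the factors are distinct, we also have $k^3/3\le N^2$. Therefore
$$\Lambda\le N^{(3N^2)^{1/3}}\le\exp(2N^{2/3}\log N).$$

**The case of unique singular vectors.** When singular vectors exist, the $a_i$ are distinct and so are the $b_k$. Both $\Phi_A$ and $\Phi_B$ then send distances to distances, so we may transpose and assume that $n\le m$. Scale $T$ so that $T(D^\star)=D^\star$. Any fixed point $D\in\mathcal D_n$ gives singular vectors $(\Phi_B(D),D)$, so $D^\star$ is the only one up to scaling.

By Proposition 2.3, there is a single maximal class $K$, and every orbit in $\mathcal D_n$ converges to a periodic orbit whose period divides $p_K$. By Proposition 2.5, $p_K\le n-1$. ∎
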